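# Polynomial-Time Prediction for Spatially Mixing Quantum Thermal Phases

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that local observables in a quantum thermal phase can be learned in time polynomial in the inverse error, for non-commuting Hamiltonians in any fixed dimension. Earlier guarantees for general phases were quasi-polynomial. We assume weak spatial mixing along some path to infinite temperature, but no convergent high-temperature series. The learner is classical, uses $\log(n)\,\mathrm{poly}(1/\varepsilon)$ examples from an arbitrary distribution, and knows neither the Hamiltonian nor the path. When both are known, no examples are needed. The main step is a proof that spatial mixing keeps the complex zeros of a quantum partition function at a distance independent of the system size.

## 1 Introduction

Gibbs states of local Hamiltonians are the quantum counterparts of Markov random fields. A basic task is to predict the expectation of a local observable as the couplings vary. Since direct simulation is hard, a recent line of work treats this as supervised learning: a classical learner sees measurements at some points of a phase and predicts them at others. For $n$ qubits, $O(\log n)$ examples suffice at any fixed accuracy.

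However, the dependence on the error $\varepsilon$ is quasi-polynomial. Existing methods keep the parameters within distance about $\log(1/\varepsilon)$ of the observable and pay exponentially in their number. For a polynomial bound, one wants the joint influence of a connected set of parameters to decay with its *size*, whereas decay of correlations controls only its *diameter*. For classical models, Dobrushin and Shlosman (1987) bridge this gap by conditioning on spins. Non-commuting models admit no such conditioning, and Harrow et al. (2020) left open the corresponding implication from decay of correlations to absence of complex zeros.

In this work, we prove that implication when decay of correlations is understood as insensitivity to arbitrary boundary conditions along a path to infinite temperature (Theorem 1). We deduce that every local observable is uniformly close to a linear function of $\mathrm{poly}(1/\varepsilon)$ explicit features (Theorem 2), so that $\ell_1$-constrained regression learns it in polynomial time (Theorem 3). Our hypothesis excludes phase coexistence. We do not settle whether decay of covariances alone suffices.

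**Related Work** Huang et al. (2022) introduced provable prediction within a gapped phase. Lewis et al. (2024) reduced the sample size to $\log(n)\,2^{\mathrm{polylog}(1/\varepsilon)}$, and Wanner et al. (2024) removed the $\log n$ for known observables. The closest work is Onorati et al. (2023a,b), who obtain quasi-polynomial bounds for thermal phases with decaying covariances and for rapidly mixing dissipative phases. For known Hamiltonians, restricting to a ball (Brandão and Kastoryano, 2019) is also quasi-polynomial beyond one dimension. Polynomial time is known where a cluster expansion converges (Mann and Helmuth, 2021; Putterman et al., 2026). Ott (2020) derives analyticity from weak mixing for the classical Ising model. We credit individual techniques where they are used.

## 2 Background on Quantum Gibbs States

Let $\Lambda\subset\mathbb Z^d$ be a box with $n$ sites, each carrying a qubit. Distances are in $\ell_\infty$, and $B(j,r)$ is the ball of radius $r$ around $j$ in $\Lambda$. We write $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_2$ for the operator, trace and Hilbert–Schmidt norms.

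A *local Hamiltonian* is a sum $H=\sum_j h_j$, where $h_j$ is Hermitian, is supported in $B(j,r_0)$, and has norm at most $\beta$. The temperature is absorbed in $\beta$, which may be any constant. The Gibbs state and the complex-time evolution are
$$\sigma(H)=e^{-H}/\operatorname{Tr}e^{-H},\qquad X(z)=e^{-zH}Xe^{zH}.$$

In the learning problem, $H(x)=\sum_j h_j(x_j)$ depends on parameters $x_j\in[0,1)^q$. The target is
$$f(x)=\operatorname{Tr}\big[O\,\sigma(H(x))\big],\qquad O=\sum_A\alpha_AA,\qquad \sum_A|\alpha_A|\le1,$$
where each $A$ is a Pauli operator supported in a ball of radius $r_0$. The learner knows the lattice and the constants of the model, but neither $O$ nor the functions $h_j$.

Throughout, $C$, $c$ and implied constants depend only on $d,r_0,\beta,q$ and the mixing constants below. A quantity written $\ell^{-O(1)}$ is at least $\ell^{-C}$.

## 3 Spatial Mixing and Local Operators

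Away from phase transitions, what happens outside a large ball should hardly affect its center. We call a local Hamiltonian $H$ *mixing* if
$$\big|\operatorname{Tr}X\big(\sigma(H+W)-\sigma(H)\big)\big|\le C_0e^{-\ell/\xi}\|X\| \tag{1}$$
for all $j$ and $\ell$, all $X$ supported in $B(j,\ell)$, and all Hermitian $W$ supported outside $B(j,2\ell)$.

A *mixing path* is a continuously differentiable path of local Hamiltonians $H(s)$, $0\le s\le1$, that satisfy (1) with common constants, with $h_j(0)=0$ and $\|\partial_sh_j\|\le\beta$. A family $H(x)$ is *mixing on a set $\mathcal X$* if there are terms $h_j(s,x_j)$, bounded by $\beta$ and $\beta$-Lipschitz in $x_j$, that form a mixing path ending at $H(x)$ for every $x\in\mathcal X$. The simplest choice is $h_j(s,x_j)=s\,h_j(x_j)$, which asks for mixing at the given temperature and above.

For diagonal $H$, condition (1) is ordinary weak spatial mixing, as one sees by conditioning on the outer shell of the ball. It also follows from local rapid mixing of the Gibbs sampler of Chen et al. (2023), by the stability argument of Cubitt et al. (2015). Our proofs do not depend on these examples.

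To measure locality by size, define
$$\|X\|_{j,\kappa}=\inf\Big\{\sum_Se^{\kappa|S|}\|X_S\| : X=\sum_SX_S\Big\},$$
where each $S$ is connected and contains $j$, and $X_S$ is supported in $S$. This norm dominates the operator norm, increases with $\kappa$, is submultiplicative, and is invariant under adjoints. For a piecewise continuous generator $G(s)$, let $\mathcal T[G]$ be the value at time 1 of the solution of $Y'=GY$, $Y(0)=I$.

The next two lemmas hold for any finite local dimension. The first collects standard estimates (Kotecký and Preiss, 1986; Abanin et al., 2017).

**Lemma 1.** *There is $c_d>0$ with the following property. Let $0<\kappa\le1$, and let $G=\sum_jG_j$ satisfy $\|G_j(s)\|_{j,4\kappa}\le c_d\kappa^{d+1}$ for all $j,s$. Then*

*(a) $\|\mathcal T[G]^{-1}X\,\mathcal T[G]\|_{j,\kappa}\le2\|X\|_{j,2\kappa}$ for all $X$ and $j$;*

*(b) $\langle\omega,\mathcal T[G]\,\omega\rangle\ne0$ for every unit product vector $\omega$.*

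For unitary evolutions, the smallness assumption can be dropped at a polynomial cost in $\kappa$. This is a version of the volume-tailed Lieb–Robinson bounds of McDonough et al. (2025), and we prove the form we need.

**Lemma 2.** *Let $r\ge2$ and $0<a\le\frac12$. Let $U=\mathcal T[\sum_jK_j]$, where $K_j(s)$ is anti-Hermitian, is supported in $B(j,r)$, and has norm at most $r$. Then $\|U^\dagger XU\|_{j,\kappa}\le2\|X\|_{j,a}$ with $\kappa=(a/r)^{O(1)}$.*

A *$\delta$-perturbation* is a sum $V=\sum_jv_j$, with $v_j$ supported in $B(j,r_0)$ and $\|v_j\|\le\delta$. It need not be Hermitian.

**Corollary 1.** *For $T\ge2$ and $0<a\le\frac12$, let $\kappa(a,T)=(a/T)^C$ with $C$ large enough. If $H$ is a local Hamiltonian plus a $\kappa(a,T)$-perturbation, then*
$$\|X(it)\|_{j,\kappa(a,T)}\le4\|X\|_{j,a}\qquad\text{for all real }|t|\le T.$$

All proofs are in the appendix.

## 4 A Zero-free Region

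We regard matrices on $\Lambda$ as vectors with the Hilbert–Schmidt inner product. They form a lattice system of local dimension four, in which the identity matrix is a product vector. Left and right multiplication by $X$, written $\mathsf L(X)$ and $\mathsf R(X)$, have the same support and norm as $X$. We study the purification
$$\psi=e^{-H/2}.$$
Its derivative when $H$ moves in direction $X$ is $-\int_0^{1/2}X(\theta)\psi\,d\theta$.

At low temperature, $X(\theta)$ need not be bounded uniformly in $n$. Quantum belief propagation (Hastings, 2007) replaces it by operators on the two sides of $\psi$, with tails that decay in diameter. We obtain tails that decay in size, at every temperature.

**Lemma 3.** *For every sufficiently small $a>0$ there is $\kappa=a^{O(1)}$ with the following property. Let $H$ be a local Hamiltonian plus a $\kappa$-perturbation. For all $X$, $j$ and $\theta\in[0,\frac12]$, there are $X',X''$ with*
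$$X(\theta)\psi=X'\psi+\psi X'',\qquad \|X'\|_{j,\kappa}+\|X''\|_{j,\kappa}\le8\|X\|_{j,a}.$$

We next bring in mixing. The Gibbs state satisfies the Kubo–Martin–Schwinger (KMS) identity $X(z+1)\sigma=\sigma X(z)$. We show that a state that nearly satisfies it on a ball is close there to a Gibbs state with some boundary condition. This is a quantitative, local form of a theorem of Araki and Sewell (1977); see Bergamaschi et al. (2025) for related notions.

Fix $j$ and a large $\ell$, and put $b=(4\ell+1)^d$ and $m=b^3$. For a Pauli operator $A$ on $B(j,2\ell)$, define the smoothed operator
$$\hat A=A-(1-\Gamma)^bA,\qquad \Gamma=\exp(-\mathrm{ad}_H^2/\nu^2),$$
where $\mathrm{ad}_H=[H,\cdot]$ and $\nu$ is a large constant times $b$.

**Lemma 4.** *Let $H$ be mixing. Suppose that a state $\rho$ satisfies*
$$\|\hat A(z+1)\rho-\rho\hat A(z)\|_1\le e^{-m/2} \tag{2}$$
*for all such $A$ and all $z$ with $-1\le\operatorname{Re}z\le0$ and $|\operatorname{Im}z|\le m$. Then the marginals of $\rho$ and $\sigma(H)$ on $B(j,\ell)$ are within $e^{-\Omega(\ell)}$ in trace norm.*

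Together, these lemmas make the motion of $\psi$ almost unitary. The construction resembles quasi-adiabatic continuation (Hastings and Wen, 2005) for a parent Hamiltonian of the purification (Chen et al., 2023), but it needs no spectral gap.

**Lemma 5.** *Let $H$ be mixing, and let $X$ be supported in $B(j,r_0)$ with $\|X\|\le\beta$. For every large $\ell$,*
$$-\int_0^{1/2}X(\theta)\psi\,d\theta=(\mu+K+E)\psi,$$
*where*

- *$\mu$ is a scalar;*
- *$K$ is anti-Hermitian, has norm $O(1)$, and is supported in $B(j,\ell^{O(1)})$;*
- *$\|E\|_{j,\kappa}\le e^{-\Omega(\ell)}$ with $\kappa=\ell^{-O(1)}$.*

This identity is exact. Its non-unitary part is exponentially small in $\ell$, while every loss in Lemmas 1 and 2 is polynomial in $\ell$. A constant value of $\ell$ therefore suffices for every system size, which gives our main structural result.

**Theorem 1.** *There is a constant $\delta>0$, independent of $n$, with the following property. If $H$ lies on a mixing path, $V$ is a $\delta$-perturbation, and $A$ is a Pauli operator on a ball of radius $r_0$, then*
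$$\operatorname{Tr}e^{-H-V}\ne0\qquad\text{and}\qquad\left|\frac{\operatorname{Tr}Ae^{-H-V}}{\operatorname{Tr}e^{-H-V}}\right|\le\frac1\delta .$$

## 5 Local Features and the Prediction Algorithm

Theorem 1 lets us continue a local expectation analytically from infinite temperature, where only connected sets of terms contribute (Barvinok, 2016; Patel and Regts, 2017). This leads to a feature map that depends only on the lattice.

A dyadic cube of *level* $l$ is a half-open dyadic subcube of $[0,1)^q$ of side $2^{-l}$. Let $\phi_L(x)$ be the vector of all indicators
$$\mathbb 1[\,x_i\in Q_i\text{ for all }i\in S\,],$$
where $S$ is a connected set of at most $L$ sites and the $Q_i$ are dyadic cubes whose levels sum to at most $L$.

**Theorem 2.** *Let the family be mixing on $\mathcal X$, and let $0<\varepsilon<\frac12$.*

*(a) There are $L=O(\log(1/\varepsilon))$, $\tau=\mathrm{poly}(1/\varepsilon)$ and a vector $w$ with $\|w\|_1\le\tau$ such that $|f(x)-w\cdot\phi_L(x)|\le\varepsilon/4$ for all $x\in\mathcal X$.*

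*(b) Given the terms $h_j(s,x_j)$, the expectation of a local Pauli operator at any $x\in\mathcal X$ can be computed deterministically to error $\varepsilon$ in time $\mathrm{poly}(1/\varepsilon)$.*

When the terms are unknown, we fit $w$ by $\ell_1$-constrained regression, as in Lewis et al. (2024).

> **Algorithm 1** Prediction in a mixing phase
>
> 1. **Input:** examples $(x^{(k)},y^{(k)})$ for $k=1,\dots,N$, and the accuracy $\varepsilon$.
> 2. Choose $L$ and $\tau$ as in Theorem 2, and compute each $\phi_L(x^{(k)})$.
> 3. Find $\hat w$ that minimizes $\frac1N\sum_k\big(w\cdot\phi_L(x^{(k)})-y^{(k)}\big)^2$ over $\|w\|_1\le\tau$, to within $\varepsilon^2/8$.
> 4. **Output:** $\hat f(x)=\hat w\cdot\phi_L(x)$.

**Theorem 3.** *Let the family be mixing on $\mathcal X$. Let the examples be i.i.d., with $x$ drawn from any distribution on $\mathcal X$, $|y|\le1$, and $|\mathbb E[y\mid x]-f(x)|\le\varepsilon/4$. With*
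$$N=\log(n/\eta)\,\mathrm{poly}(1/\varepsilon)$$
*examples, where $0<\eta<\frac12$, Algorithm 1 achieves $\mathbb E_x(\hat f(x)-f(x))^2\le\varepsilon^2$ with probability at least $1-\eta$. It runs in time $nN\,\mathrm{poly}(1/\varepsilon)$.*

In particular, a label may be the outcome of one measurement on one copy of the Gibbs state. With such labels, estimating even a constant function takes $\Omega(\varepsilon^{-2})$ examples, so only the degree of the polynomial can be improved.

### Computational Complexity

There are $n2^{O(L)}$ connected sets of at most $L$ sites. Each has at most $4^L$ assignments of levels, and each assignment gives at most $2^{qL}$ indicators. The feature dimension is thus $n\,\mathrm{poly}(1/\varepsilon)$. The Frank–Wolfe method solves line 3 in $O(\tau^2/\varepsilon^2)$ passes over the data. One prediction takes time $n\,\mathrm{poly}(1/\varepsilon)$.

## 6 Conclusion

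We have shown that weak spatial mixing along a path to infinite temperature gives a uniform zero-free region for quantum partition functions, and hence polynomial-time prediction of local observables. The degree of the polynomial depends on the temperature and the mixing constants, and our proof makes it large. It remains open to reduce this degree and to treat ordered phases, where covariances decay but boundary conditions still matter.

## References

- Abanin, De Roeck, Ho and Huveneers (2017). A rigorous theory of many-body prethermalization for periodically driven and closed quantum systems. *Commun. Math. Phys.* 354.
- Araki and Sewell (1977). KMS conditions and local thermodynamical stability of quantum lattice systems. *Commun. Math. Phys.* 52.
- Barvinok (2016). *Combinatorics and Complexity of Partition Functions.* Springer.
- Bergamaschi, Chen and Vazirani (2025). A structural theory of quantum metastability: Markov properties and area laws. Preprint.
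- Brandão and Kastoryano (2019). Finite correlation length implies efficient preparation of quantum thermal states. *Commun. Math. Phys.* 365.
- Chen, Kastoryano and Gilyén (2023). An efficient and exact noncommutative quantum Gibbs sampler. arXiv:2311.09207.
- Cubitt, Lucia, Michalakis and Pérez-García (2015). Stability of local quantum dissipative systems. *Commun. Math. Phys.* 337.
- Dobrushin and Shlosman (1987). Completely analytical interactions: constructive description. *J. Stat. Phys.* 46.
- Harrow, Mehraban and Soleimanifar (2020). Classical algorithms, correlation decay, and complex zeros of partition functions of quantum many-body systems. *STOC.*
- Hastings (2007). Quantum belief propagation. *Phys. Rev. B* 76.
- Hastings and Wen (2005). Quasiadiabatic continuation of quantum states. *Phys. Rev. B* 72.
- Huang, Kueng, Torlai, Albert and Preskill (2022). Provably efficient machine learning for quantum many-body problems. *Science* 377.
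- Kotecký and Preiss (1986). Cluster expansion for abstract polymer models. *Commun. Math. Phys.* 103.
- Lewis, Huang, Tran, Lehner, Kueng and Preskill (2024). Improved machine learning algorithm for predicting ground state properties. *Nat. Commun.* 15.
- Lieb and Robinson (1972). The finite group velocity of quantum spin systems. *Commun. Math. Phys.* 28.
- Mann and Helmuth (2021). Efficient algorithms for approximating quantum partition functions. *J. Math. Phys.* 62.
- McDonough, Yin, Lucas and Zhang (2025). Lieb–Robinson bounds with exponential-in-volume tails. Preprint.
- Onorati, Rouzé, Stilck França and Watson (2023a). Efficient learning of ground & thermal states within phases of matter. arXiv:2301.12946.
- Onorati, Rouzé, Stilck França and Watson (2023b). Provably efficient learning of phases of matter via dissipative evolutions. Preprint.
- Ott (2020). Weak mixing and analyticity of the pressure in the Ising model. *Commun. Math. Phys.* 377.
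- Patel and Regts (2017). Deterministic polynomial-time approximation algorithms for partition functions and graph polynomials. *SIAM J. Comput.* 46.
- Putterman, Zlokapa and Cotler (2026). When quantum thermal states look classical. arXiv:2607.28536.
- Wanner, Lewis, Bhattacharyya, Dubhashi and Gheorghiu (2024). Predicting ground state properties: constant sample complexity and deep learning algorithms. arXiv:2405.18489.

## Appendix

### Proof of Lemma 1

A connected set containing $j$ and $v$ has more than $\operatorname{dist}(j,v)$ sites, and $\sum_je^{-2\kappa\operatorname{dist}(j,v)}=O(\kappa^{-d})$. For small $c_d$ we can therefore write $G=\sum_SG_S$, with $S$ connected and
$$\sum_{S\ni v}e^{2\kappa|S|}\|G_S(s)\|\le\kappa/4\qquad\text{for all }v,s. \tag{3}$$

(a) Only overlapping terms contribute to a commutator. For $\kappa\le\kappa'-\gamma<\kappa'\le2\kappa$, inequality (3) and $|S|e^{-\gamma|S|}\le1/(e\gamma)$ give
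$$\|[G,X]\|_{j,\kappa'-\gamma}\le\frac{\kappa}{2e\gamma}\|X\|_{j,\kappa'}.$$
Apply this $k$ times with $\gamma=\kappa/k$. The $k$th term of the Dyson series has norm at most $\frac{(k/2e)^k}{k!}\|X\|_{j,2\kappa}\le2^{-k}\|X\|_{j,2\kappa}$. Summing over $k$ proves (a).

(b) Expand $\mathcal T[G]$ in its Dyson series, and group the supports in each term into components of their overlap graph. Different components commute, and their expectations and time integrals factorize. Thus $\langle\omega,\mathcal T[G]\omega\rangle$ is the sum of $\prod_iw(Y_i)$ over families of disjoint sets $Y_i$, where
$$|w(Y)|\le\sum_{k\ge1}\frac1{k!}\sum_{(S_1,\dots,S_k)}\prod_ig_{S_i},\qquad g_S=\int_0^1\|G_S(s)\|\,ds.$$
The inner sum runs over tuples with union $Y$ and a connected overlap graph. By the Kotecký–Preiss criterion, such a sum is nonzero if $\sum_{Y\ni v}|w(Y)|e^{\kappa|Y|}\le\kappa$ for all $v$.

To check this, choose a spanning tree of the overlap graph, rooted at a set containing $v$. Give each vertex $S$ the weight $g_Se^{\kappa|S|}$. Let $t_h$ be the maximum over $v$ of the total weight of trees with at most $h$ levels, factorials included. Then $t_0=0$ and
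$$t_{h+1}\le\max_v\sum_{S\ni v}g_Se^{\kappa|S|}e^{|S|t_h}.$$
By (3) and induction, $t_h\le\kappa$ for all $h$. ∎

### Proof of Lemma 2

Say that an anti-Hermitian generator has *type* $(p,\epsilon)$ if its $j$th term is supported in $B(j,p)$ and has norm at most $\epsilon$. Say that a unitary has *spread* $R$ if conjugation by it or by its inverse enlarges supports by distance at most $R$.

Consider a generator $K$ of type $(p,\epsilon)$, with $p\ge2$. Split the sites into $\chi=(2p+1)^d$ classes, each having disjoint balls $B(j,p)$. Let $Q(s)$ be the product, class by class, of the evolutions up to time $s$ generated by the individual $K_j$. It has spread $2p\chi$, and $Q'Q^\dagger=\sum_jD_jK_jD_j^\dagger$, where $D_j$ is a partial product of these gates. Hence
$$\mathcal T[K]=Q(1)\,\mathcal T\Big[\sum_jQ^\dagger\big(K_j-D_jK_jD_j^\dagger\big)Q\Big].$$
Each gate is within $\epsilon$ of the identity, and at most $(4p+1)^d$ gates fail to commute with $K_j$. The new generator therefore has type $\big(p+4p\chi,\ 2(4p+1)^d\epsilon^2\big)$.

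Cut the given evolution into $J$ equal pieces. Rescaled to unit time, each has type $(r,r/J)$. Apply the preceding step $k$ times to each piece, where $k$ is a constant with $2^k\ge d(d+1)+2$. Each piece becomes a unitary of spread $r^{O(1)}$ times an evolution of type $(r^{O(1)},r^{O(1)}J^{-2^k})$.

Move all the finite-spread factors to the left by conjugation, and concatenate the remaining evolutions. This gives $U=Q\,\mathcal T[G]$, where $Q$ has spread $R=Jr^{O(1)}$ and $G$ has type $(R,r^{O(1)}J^{1-2^k})$.

Set $\kappa=a/(2(2R+1)^d)$. Then $\|Q^\dagger XQ\|_{j,2\kappa}\le\|X\|_{j,a}$ and $\|G_j\|_{j,4\kappa}\le r^{O(1)}J^{1-2^k}$. By the choice of $k$, the latter is at most $c_d\kappa^{d+1}$ for some $J=(r/a)^{O(1)}$. Lemma 1(a) finishes the proof. ∎

### Proof of Corollary 1

Write $H=H_0+V$, with $H_0$ a local Hamiltonian and $V$ a $\delta$-perturbation. With $U_s=e^{istH_0}$, we have $e^{itH}=U_1\,\mathcal T[it\,U_s^\dagger VU_s]$. Lemma 2 gives $\kappa_1=(a/T)^{O(1)}$ such that
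$$\|U_1^\dagger XU_1\|_{j,\kappa_1}\le2\|X\|_{j,a},\qquad\|t\,U_s^\dagger v_kU_s\|_{k,\kappa_1}\le CT\delta.$$
For $\delta\le(a/T)^C$ with $C$ large, Lemma 1(a) applies with $\kappa_1/4$. ∎

### Proof of Lemma 3

Choose $T$ with $\cosh T=20/a$, and put $\kappa=\kappa(a/2,T)$. Since $T=O(\log(1/a))$, we have $\kappa\le a\le\kappa(\frac12,T)$ for small $a$. For $|t|\le T$, Corollary 1 gives
$$\|X(it)\|_{j,\kappa}\le4\|X\|_{j,a/2},\qquad\|X(it)\|_{j,a}\le4\|X\|_{j,1/2}. \tag{4}$$

Define the norm
$$\mathcal N(Y)=\min\big\{\|X'\|_{j,\kappa}+\|X''\|_{j,\kappa}: Y=X'\psi+\psi X''\big\}.$$
Let $\gamma$ be the least constant with $\mathcal N(X(\theta)\psi)\le\gamma\|X\|_{j,a}$ for all $X$ and all $\theta\in[0,\frac12]$. It is finite because the system is finite and $\psi$ is invertible. We show that $\gamma\le8$.

Take $X$ of norm 1 supported on a connected set $S\ni j$. We use a Carleman weight adapted to the size of $S$:
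$$w(z)=\exp\big(\tfrac12a|S|\,(1-\cos(z-\theta))\big).$$
The function $w(z)X(z)\psi$ is entire and equals $X(\theta)\psi$ at $z=\theta$. This value is its average, under harmonic measure, over the boundary of the rectangle $0\le\operatorname{Re}z\le\frac12$, $|\operatorname{Im}z|\le T$. In this rectangle, $\operatorname{Re}\cos(z-\theta)\ge\frac12\cosh(\operatorname{Im}z)$.

On the vertical sides, $|w|\le e^{a|S|/2}$, and $X(z)\psi$ is either $X(it)\psi$ or $\psi X(it)$. By (4), these sides contribute at most $4e^{a|S|}$ to $\mathcal N$.

On the horizontal sides, $|w|\le e^{-4.5|S|}$. By (4),
$$\mathcal N(X(z)\psi)\le\gamma\|X(\pm iT)\|_{j,a}\le4\gamma e^{|S|/2},$$
so these sides contribute at most $\gamma/2$.

Thus $\mathcal N(X(\theta)\psi)\le(4+\gamma/2)e^{a|S|}$. Summing over a decomposition of a general $X$ gives $\gamma\le4+\gamma/2$. ∎

### Proof of Lemma 4

*Smoothing.* The map $\Gamma$ averages $X(it)$ over a centered Gaussian $t$ of variance $2/\nu^2$, so $\|(1-\Gamma)X\|\le\nu^{-2}\|\mathrm{ad}_H^2X\|$. Counting overlapping terms gives $\|\mathrm{ad}_H^kA\|\le(C(b+k))^k$. For $\nu$ a large multiple of $b$, it follows that
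$$\|\hat A-A\|\le e^{-10b}. \tag{5}$$
Expanding $(1-\Gamma)^b$ gives $\hat A=\int g(t)A(it)\,dt$. Here $g$ is a real combination of Gaussian densities with variances in $[2/\nu^2,\frac12]$, whose coefficients have absolute sum at most $2^b$. Shifting the contour,
$$\hat A(z)=\int g(t+iz)A(it)\,dt,\qquad|g(t+iy)|\le e^{Cb^2-t^2}\quad(|y|\le3). \tag{6}$$
In particular, $\hat A$ is Hermitian and $\|\hat A(z)\|\le e^{Cb^2}$ for $|\operatorname{Re}z|\le3$.

*Reduction to a small system.* Let $H'$ be the sum of the terms supported in $\Lambda'=B(j,m^2)$. By the Lieb–Robinson bound, the evolutions of $A$ for time $t$ under $H$ and $H'$ differ by at most $Cb\,e^{C|t|-cm^2}$. Use this in (6) for $|t|\le2m$, and use the Gaussian tail for larger $|t|$. Replacing $H$ by $H'$ then changes each smoothed operator in (2) by at most $e^{-m}$.

Trace out the sites beyond $\Lambda'$, and mix $\rho$ with the maximally mixed state with weight $e^{-m}$. We keep the name $\rho$ for the result, and now define $\hat A(z)$ using $H'$. Then (2) holds with $e^{-m/3}$ on the right. Moreover,
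$$G=\log\rho+H'$$
has norm $m^{O(1)}$, and $\|\rho^{-\theta}\|\le2$ for some $\theta=m^{-O(1)}$ in $(0,\frac12)$.

*The operator $G$ nearly commutes with $A$.* The function $v(z)=\rho^{1-\theta-z}\hat A(z)\rho^{\theta+z}$ is entire and bounded on vertical strips. For $z=-\theta+it$, the difference $v(z+1)-v(z)$ is a unitary conjugate of the operator in (2). The residue theorem on the strip $-\theta\le\operatorname{Re}z\le1-\theta$ gives
$$v'(0)=\frac\pi2\int_{\mathbb R}\frac{v(1-\theta+it)-v(-\theta+it)}{\sin^2\pi(-\theta+it)}\,dt.$$
The kernel is at most $C\theta^{-2}e^{-2\pi|t|}$ in absolute value. Using (2) for $|t|\le m$ and (6) otherwise, we get $\|v'(0)\|_1\le m^{O(1)}e^{-m/3}$.

Since $v'(0)=-\rho^{1-\theta}[G,\hat A]\rho^\theta$, a bound of the same form holds for $\|\rho[G,\hat A]\|_1$. By (5), $\|\rho[G,A]\|_1\le m^{O(1)}e^{-10b}$. For large $\ell$, therefore,
$$\|[G,A]\rho^{1/2}\|_2^2\le\|\rho[G,A]\|_1\,\|[G,A]\|\le e^{-8b}. \tag{7}$$

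*Finding a boundary condition.* Minimize $\log\operatorname{Tr}e^{-H'-W}+\operatorname{Tr}\rho W$ over traceless Hermitian $W$ on $\Lambda'\setminus B(j,2\ell)$. This function is coercive because $\rho>0$. At a minimizer, $\rho_*=\sigma(H'+W)$ has the same marginal as $\rho$ outside $B(j,2\ell)$.

Summing over the Pauli operators $A'$ on that ball, we obtain
$$\rho_*\le\sum_{A'}A'\rho_*A'=\sum_{A'}A'\rho A'.$$
Together with $[G,A]A'=[G,AA']-A[G,A']$ and (7), this gives $\|[G,A]\rho_*^{1/2}\|_2\le2^{b+1}e^{-4b}$.

Both $W$ and the Pauli average $\mathbb E_A\,AGA$ are supported outside the ball, so they have equal expectations in $\rho$ and $\rho_*$. Pinsker's inequality, applied in both directions, gives
$$\|\rho-\rho_*\|_1^2\le\operatorname{Tr}(\rho-\rho_*)(\log\rho-\log\rho_*)=-\mathbb E_A\operatorname{Tr}(\rho-\rho_*)A[G,A]\le3\cdot2^be^{-4b}.$$
Finally, $H'+W-H$ is supported outside $B(j,2\ell)$, so (1) compares $\rho_*$ with $\sigma(H)$ on $B(j,\ell)$. ∎

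### Proof of Lemma 5

Call an operator $Y$ *tame* if $\|Y\|_{j,\kappa}\le\exp(\ell^{O(1)})$ for some $\kappa=\ell^{-O(1)}$. Given a tolerance $\epsilon=\exp(-\ell^{O(1)})$, separate the sets of size at most $R$ from the larger ones in a decomposition of $Y$. For a suitable $R=\ell^{O(1)}$, this gives
$$Y=Y_0+Y_1,\qquad Y_0\text{ supported in }B(j,R),\qquad\|Y_1\|_{j,\kappa/2}\le\epsilon. \tag{8}$$
Treating $Y_0$ as a single term and taking $\kappa'=\min\{\kappa/2,(2R+1)^{-d}\}$, we also get
$$\|Y\|_{j,\kappa'}\le3\|Y\|+4\epsilon. \tag{9}$$

*The derivative.* Apply Lemma 3 with a constant $a$. The left side of the claimed identity equals $u\psi$, where $u=\mathsf L(X')+\mathsf R(X'')$ and $\|X'\|_{j,c},\|X''\|_{j,c}\le C$. In particular, $X'$ and $X''$ are within $e^{-\Omega(\ell)}$ of operators supported in $B(j,\ell)$. Put $\mu=\operatorname{Tr}\sigma(H)(X'+X'')$.

*Exact annihilators.* Let $A$ be a Pauli operator on $B(j,2\ell)$, and let $z$ lie in the rectangle $\mathcal Z=\{|\operatorname{Re}z|\le2,\ |\operatorname{Im}z|\le m\}$. Apply Cauchy's theorem to
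$$\zeta\mapsto g\big(i(z+\tfrac12-\zeta)\big)A(\zeta)\psi$$
on the rectangle $0\le\operatorname{Re}\zeta\le\frac12$, $|\operatorname{Im}\zeta|\le2m$.

Up to a factor $\pm i$, the vertical sides give $\hat A(z+\frac12)\psi-\psi\hat A(z)$, with the integrals in (6) truncated to $|t|\le2m$. The truncated integrals are tame by Corollary 1.

On the horizontal sides, the scalar factor is at most $e^{Cb^2-m^2}$. Since $\|A\|_{j,1/b}\le e$, Corollary 1 and Lemma 3 rewrite $A(\zeta)\psi$ there as $Y'\psi+\psi Y''$, with $\|Y'\|_{j,\kappa}+\|Y''\|_{j,\kappa}\le32e$ and $\kappa=\ell^{-O(1)}$.

We thus obtain a tame operator $N_{A,z}$ with
$$N_{A,z}\psi=0,\qquad\big\|N_{A,z}-\mathsf L(\hat A(z+\tfrac12))+\mathsf R(\hat A(z))\big\|\le e^{-m}. \tag{10}$$
Let $\mathcal H=\sum N_{A,z}^\dagger N_{A,z}$, summed over all $A$ and over a grid of mesh $e^{-m}$ in $\mathcal Z$. There are $e^{O(m)}$ terms, so $\mathcal H$ is tame. Also $\mathcal H\ge0$ and $\mathcal H\psi=0$.

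*Vectors of low energy.* Let $\Pi$ be the spectral projector of $\mathcal H$ on $[0,e^{-2m}]$, and let $M$ be a matrix in its range with $\|M\|_2=1$. By (6) and Cauchy's estimate, $\hat A(z)$ is $e^{Cb^2}$-Lipschitz for $|\operatorname{Re}z|\le\frac52$. Hence (10) gives
$$\|\hat A(z+\tfrac12)M-M\hat A(z)\|_2\le e^{Cb^2-m}\qquad\text{for all }z\in\mathcal Z.$$
Since $\hat A(z)^\dagger=\hat A(-\bar z)$, taking adjoints gives the same bound for $M^\dagger$ at the point $-\bar z-\frac12$.

Now move $\hat A(z+1)$ past $M$ and then past $M^\dagger$. By the Cauchy–Schwarz inequality and $m=b^3$, the state $MM^\dagger$ satisfies (2). So does $M^\dagger M$, by the same argument. Lemma 4 yields
$$\langle M,uM\rangle=\operatorname{Tr}(X'MM^\dagger)+\operatorname{Tr}(X''M^\dagger M)=\mu+O(e^{-c\ell}).$$
An operator norm is at most twice the numerical radius, so $\|\Pi(u-\mu)\Pi\|\le e^{-\Omega(\ell)}$.

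*A tame substitute for $\Pi$.* Put $t=e^{3m}$ and $P=e^{-t\mathcal H}$. Then $P\psi=\psi$, $\|P\|\le1$ and $\|P(1-\Pi)\|\le e^{-m}$. Consequently,
$$\|P(u-\mu)P\|\le e^{-\Omega(\ell)}. \tag{11}$$
To see that $P$ is tame, write $\mathcal H=\mathcal H_0+\mathcal H_1$ by (8) with $\epsilon=1/t$, taking Hermitian parts. Then $\mathcal H_0\ge-1/t$, so $\|e^{-s\mathcal H_0}\|\le e^{s/t}$ for $s\ge0$. In the Dyson expansion of $P$ in powers of $\mathcal H_1$, all the factors $e^{-s\mathcal H_0}$ are supported in the same ball, whose size is counted only once. Therefore
$$\|P\|_{j,\kappa/2}\le e^{1+\kappa|B(j,R)|}\sum_{k\ge0}\frac{(t\|\mathcal H_1\|_{j,\kappa/2})^k}{k!}\le\exp(\ell^{O(1)}).$$

*The decomposition.* The operator $\tilde K=(u-\mu)P-P(u-\mu)^\dagger$ is anti-Hermitian, is tame, and has norm $O(1)$. Since $P\psi=\psi$,
$$u\psi=\big(\mu+\tilde K+P(u-\mu)^\dagger P\big)\psi.$$
Let $K$ be the anti-Hermitian part of the truncation (8) of $\tilde K$ with $\epsilon=e^{-\ell}$, and set $E=\tilde K-K+P(u-\mu)^\dagger P$. Then $E$ is tame, and $\|E\|\le e^{-\Omega(\ell)}$ by (11). Inequality (9) gives the required weighted bound. ∎

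### Proof of Theorem 1

We may assume that $H=H(1)$. Let $\psi_s=e^{-H(s)/2}$. Applying Lemma 5 to each $\partial_sh_j$ gives
$$\psi_s'=\Big(\mu(s)+\sum_jK_j(s)+\sum_jE_j(s)\Big)\psi_s,\qquad\psi_0=I.$$

These coefficients can be chosen piecewise continuous. Indeed, freeze their values at $s_0$ on a short interval around $s_0$. The residual in the equation is then a continuous rank-one operator applied to $\psi_s$. Because the system is finite, this operator is arbitrarily small in every norm once the interval is short enough, and we add it to one $E_j$. Finitely many such intervals cover $[0,1]$.

Let $U_s$ be the unitary evolution generated by $\sum_jK_j$, let $U=U_1$, and let $\omega=I/\|I\|_2$. Up to a nonzero scalar,
$$e^{-H/2}=UY_0\,\omega,\qquad Y_0=\mathcal T\Big[\sum_jU_s^\dagger E_jU_s\Big].$$

Next, apply Lemma 3 with a constant $a$ along the paths $H+sV$ and $H+sV^\dagger$, freezing coefficients as above. It gives
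$$e^{-(H+V)/2}=Y_1e^{-H/2},\qquad e^{-(H+V^\dagger)/2}=Y_2e^{-H/2},$$
where $Y_1$ and $Y_2$ are evolutions whose $j$th generator term has $\|\cdot\|_{j,c}\le C\delta$. For complex $|\lambda|\le\delta$, the operator $Y_3=\mathsf L(I+\lambda A)$ is also such an evolution, generated by its logarithm. Up to a nonzero scalar,
$$\operatorname{Tr}(I+\lambda A)e^{-H-V}=\big\langle\omega,\ Y_0^\dagger\,(U^\dagger Y_2^\dagger U)\,(U^\dagger Y_3U)\,(U^\dagger Y_1U)\,Y_0\,\omega\big\rangle. \tag{12}$$

The adjoint of an evolution is generated by the time-reversed adjoint generator. The five factors in (12) therefore concatenate to a single evolution $\mathcal T[\sum_jG_j]$. By Lemmas 2 and 5,
$$\|G_j(s)\|_{j,4\kappa}\le e^{-\Omega(\ell)}+C\delta,\qquad\kappa=\ell^{-O(1)}.$$
Choose the constant $\ell$ large, and then the constant $\delta$ small, so that this is at most $c_d\kappa^{d+1}$. By Lemma 1(b), the expression (12) is nonzero for all $|\lambda|\le\delta$.

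Taking $\lambda=0$ proves the first claim. The left side of (12) is affine in $\lambda$, so the absence of a root in this disc proves the second. ∎

### Proof of Theorem 2

By linearity, it suffices to treat one Pauli operator $A$ on $B(j,r_0)$. Fix $x\in\mathcal X$.

*Analytic continuation.* Replace the path by its Bernstein polynomial
$$\tilde H(z)=\sum_{k=1}^p\binom pkz^k(1-z)^{p-k}H(k/p,x).$$
It satisfies $\tilde H(0)=0$ and $\tilde H(1)=H(x)$. For real $s\in[0,1]$, each of its terms is within $\beta/\sqrt p$ of $h_i(s,x_i)$. Fix a constant $p\ge4\beta^2/\delta^2$. On a fixed complex neighborhood of $[0,1]$, the operator $\tilde H(z)$ is then a point of the mixing path plus a $\delta$-perturbation. By Theorem 1,
$$F(z)=\frac{\operatorname{Tr}Ae^{-\tilde H(z)}}{\operatorname{Tr}e^{-\tilde H(z)}}$$
is analytic and bounded by $1/\delta$ on this neighborhood.

By Barvinok (2016, Lemma 2.2.3), there are a constant $r_1>1$ and a real polynomial $\varphi$, with $\varphi(0)=0$ and $\varphi(1)=1$, that maps the disc $|z|\le r_1$ into the neighborhood. Let $f_D(x)$ be the value at 1 of the degree-$D$ Taylor polynomial of $F\circ\varphi$. Cauchy's estimate gives $|f_D(x)-F(1)|\le Cr_1^{-D}$, which is at most $\varepsilon/8$ for some $D=O(\log(1/\varepsilon))$.

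*Connected sets.* Regard the Gibbs expectation of $A$ as a function of the Pauli coefficients of all the local terms. By Theorem 1 at $H=0$, it is bounded on a polydisc of constant radius. Its Taylor coefficients of degree $k$ are therefore at most $C^{k+1}$.

A coefficient vanishes unless the balls $B(i,r_0)$ of its variables, together with $B(j,r_0)$, have a connected overlap graph. To see this, set all other variables to zero: any detached component then cancels between numerator and denominator. At most $C^k$ monomials of degree $k$ remain.

Since $\tilde H(\varphi(0))=0$, only monomials of degree at most $D$ contribute to $f_D$. Thus $f_D(x)$ is a linear combination of at most $C^D$ products, with coefficients bounded by $C^D$ and independent of $x$. Each product has at most $D$ factors, and each factor is a Pauli coefficient of some $h_i(k/p,x_i)$. The sites in one product lie in a connected set of size $O(D)$.

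*Part (b).* A monomial of degree at most $D$ involves $O(D)$ qubits and has at most $2^D$ divisors. To compute its coefficient, expand the exponential and the quotient on those qubits as power series, keeping only these divisors. This takes $2^{O(D)}$ operations. Hence $f_D(x)$ can be evaluated in time $\mathrm{poly}(1/\varepsilon)$.

*Part (a).* Each factor $g(x_i)$ is bounded and Lipschitz. Telescoping its values at the centers of dyadic cubes gives $g=\sum_{l\ge0}g_l$, where $g_l$ is constant on cubes of level $l$ and $|g_l|\le C2^{-l}$.

Expand every product in this way, and discard the terms whose levels sum to more than $L$. The total error is at most
$$C^D\,2^{-L/2}\Big(\sum_{l\ge0}2^{-l/2}\Big)^D,$$
which is at most $\varepsilon/8$ when $L$ is a large multiple of $D$. There remain $2^{O(L)}$ terms. Each is a combination of at most $2^{qL}$ coordinates of $\phi_L$, with coefficients at most $C^D$. So $\|w\|_1\le2^{O(L)}=\mathrm{poly}(1/\varepsilon)$. ∎

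### Proof of Theorem 3

The vector $(\phi_L(x),y)$ has $n\,\mathrm{poly}(1/\varepsilon)$ coordinates, all in $[-1,1]$. Apply Hoeffding's inequality and a union bound to its second moments. For the stated $N$, with probability at least $1-\eta$, all the empirical second moments are accurate to $\varepsilon^2/(16(\tau+1)^2)$. The empirical and true squared losses then differ by at most $\varepsilon^2/16$ for every $\|w\|_1\le\tau$. The true loss of $\hat w$ thus exceeds the minimum over this ball by at most $\varepsilon^2/4$.

Let $\bar y(x)=\mathbb E[y\mid x]$. The predictor in Theorem 2(a) is uniformly within $\varepsilon/2$ of $\bar y$. Therefore $\mathbb E(\hat f-\bar y)^2\le\varepsilon^2/2$, and
$$\big(\mathbb E(\hat f-f)^2\big)^{1/2}\le\varepsilon/\sqrt2+\varepsilon/4<\varepsilon.$$
The running time was bounded in Section 5. ∎
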